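# Optimal Soft Arc Consistency by Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft arc consistency moves costs inside a weighted CSP in order to raise a lower bound. Cooper, de Givry and Schiex proved that, for rational or infinite costs and bounded arity, a best set of simultaneous moves can be found in polynomial time. Their proof calls a polynomial linear programming algorithm, and the difficulty of the theorem lies in that call.

We give a complete proof whose only imported algorithm is Gaussian elimination. A single loop minimizes a separable quadratic function and slightly increases the weight of a cost that is not positive. A single invariant shows that the loop returns an exact optimum whenever one exists. Instances whose lower bound can be raised without limit are recognized. The proof uses no duality, volume estimate, central path or rounding.

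## 1 Introduction

A weighted constraint satisfaction problem (WCSP) asks for an assignment that minimizes a sum of local cost functions. Its constant term $c_\varnothing$ bounds the optimum from below, and soft arc consistency operations try to increase this term without changing the cost of any assignment. The main result of [Cooper *et al.*, 2007], their Theorem 4.2, says that the largest increase obtainable by simultaneous operations can be reached in polynomial time, when costs are rational or infinite and arities are bounded.

The proofs in [Cooper *et al.*, 2007; 2010] write the problem as a linear program and invoke a polynomial algorithm such as that of [Karmarkar, 1984]. The translation takes a few lines, and we keep it. The invoked result is the substance. Indeed, every linear program reduces to the dual of this one, already for binary WCSP with infinite costs allowed [Průša and Werner, 2013]. A proof of the theorem therefore has to be measured together with the linear programming algorithm on which it rests.

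In this paper, we replace that algorithm and its theory by a three-step loop, whose correctness follows from completing a square. The loop optimizes directly, needs no interior point and stops at an exact optimum. Its running time is polynomial in the bit model. Section 6 compares the resulting proof with the simplest earlier ones known to us and identifies the ideas that we borrow.

## 2 Preliminaries

A WCSP $P$ over the valuation structure $S_{\mathbb Q}(\infty)$ has a set $X$ of variables with finite domains and a set of cost functions $c_S$ with scopes $S\subseteq X$. The function $c_S$ gives each tuple $\tau$ over $S$ a cost, which is a nonnegative rational written in binary or $\top=\infty$. There is a unary function $c_i$ for each variable $i$, and a constant $c_\varnothing$. An assignment costs the sum of all these functions.

We call a pair $(S,\tau)$ with $S\neq\varnothing$ an *entry*. Bounded arity is used only to ensure that there are polynomially many entries.

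Two operations preserve the cost of every assignment:

- Project$(S,i,a,\alpha)$, for $|S|>1$ and $i\in S$, subtracts $\alpha$ from every $c_S(\tau)$ with $\tau[i]=a$ and adds it to $c_i(a)$.
- UnaryProject$(i,\alpha)$ subtracts $\alpha$ from every $c_i(a)$ and adds it to $c_\varnothing$.

A negative $\alpha$ reverses the direction of the move. A cost equal to $\top$ always remains $\top$, and an infinite amount can be taken only from costs that are all $\top$.

**Definition 2.1** [Cooper *et al.*, 2007] *A* SAC transformation *is a set of these operations whose simultaneous application leaves no negative cost.*

We use one outside result. Gaussian elimination solves a rational linear system, finds bases of the kernel and image of a rational matrix, and inverts a nonsingular rational matrix, in time polynomial in the binary size of the data [Edmonds, 1967].

## 3 Least points

The cost vectors reachable from a WCSP by finite moves form an affine space, so we first work with such a space. Let $A$ be a matrix with $m$ rows and coefficients in $\{0,1,-1\}$, let $c\in\mathbb N^m$ be nonzero, and let
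$$E=\{c+Ay : y \text{ rational}\}.$$
For $Z\subseteq\{1,\dots,m\}$, let $E_Z$ be the set of points of $E$ that vanish on $Z$.

**Definition 3.1** *The* least point *of $E$, denoted $s^*$, is its lexicographically smallest nonnegative point.*

The next lemma is the usual bound on the vertices of a polyhedron (see [Schrijver, 1986]). We include its proof.

**Lemma 3.2** *The least point exists. Its nonzero coordinates are at least $1/m!$, and for every $t$,*
$$|s^*_t-c_t|\le m!\sum_{i:\,s^*_i=0}c_i .$$

**Proof:** Call a nonnegative point $s\in E$ a *vertex* if no other point of $E$ vanishes wherever $s$ does. There are finitely many vertices. If a nonnegative $s\in E$ is not one, then $E$ has a nonzero direction that vanishes wherever $s$ does. Choose its sign so that its first nonzero coordinate is negative, and follow it until one more coordinate reaches zero. The new point is nonnegative and lexicographically smaller, and at most $m$ such moves lead to a vertex. Since $c\ge0$, vertices exist, and the smallest of them is $s^*$.

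As $s^*$ is a vertex, $s^*=c+Ay$ for every solution $y$ of the equations $(Ay)_i=-c_i$, where $i$ ranges over the zeros of $s^*$. Solve this system using a nonsingular submatrix of maximum order $r\le m$, setting the other unknowns to zero (take $y=0$ if $r=0$). In absolute value, the determinant lies between $1$ and $r!$ and each cofactor is at most $(r-1)!$. By Cramer's rule, $y$ has a common denominator at most $m!$, and $\sum_k|y_k|\le m!\sum_{i:\,s^*_i=0}c_i$. Both claims follow. ■

Let $B=2^L$ be the smallest power of two with $B\ge 4m\cdot m!\sum_t c_t$, and let $\varepsilon=1/(8mL)$. The lemma gives $s^*_t\le B/(2m)$ for all $t$, and hence
$$\sum_t (s^*_t/B)^2\le \tfrac12,\qquad\qquad s^*_t\le 1/B\ \Longrightarrow\ s^*_t=0. \tag{1}$$

Algorithm 1 maintains a set $Z$ of coordinates known to vanish in $s^*$. It also gives each coordinate a *weight* $w_t>0$ and a *price* $p_t$, which define
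$$Q(s)=\sum_{t=1}^m\big[(w_ts_t-1)^2+p_ts_t\big].$$
At every moment, $x$ denotes the minimizer of the current $Q$ on the current $E_Z$. No sign condition is imposed on $x$.

**Algorithm 1:** Finding the least point

```
    Z ← ∅;  w_t ← 1/B and p_t ← 2/B for all t;
    while E_Z has more than one point do
        j ← the first coordinate that is not constant on E_Z;
1       increase p_j by the least δ ≥ 0 that makes x_t ≤ 0
            for some t ∉ Z, and choose such a t;
2       if w_t < B then w_t ← (1+ε) w_t;
3       else Z ← Z ∪ {t};
    return the point of E_Z;
```

Finding $x$ is a least squares problem. Write $E_Z=b+\operatorname{im}H$, where $H$ has independent columns, and let $W=\operatorname{diag}(w)$. Setting the derivative of $Q$ along $E_Z$ to zero gives
$$x=b+G\,(w-W^2b-p/2),\qquad G=H(H^{T}W^2H)^{-1}H^{T}. \tag{2}$$
Expanding $Q$ around $x$ then gives
$$Q(s)-Q(x)=\sum_t w_t^2(s_t-x_t)^2\qquad\text{for all } s\in E_Z. \tag{3}$$

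Since coordinate $j$ is not constant, $j\notin Z$ and row $j$ of $H$ is nonzero. Thus $G_{jj}>0$, and $x_j$ decreases linearly as $p_j$ grows. Line 1 is therefore well defined. Either $\delta=0$, or $x$ is positive outside $Z$ and moves along a line until one of these coordinates first reaches zero. In the second case the new $x$ is nonnegative and $x_t=0$.

The idea of the analysis is that line 2 changes a weight at first order in $\varepsilon$, while it increases the gap $Q(s^*)-Q(x)$ only at second order. A weight can thus become exponentially large while the gap stays below 1, and this forces a zero in $s^*$.

**Theorem 3.3** *For $A$ and $c$ as above, Algorithm 1 returns $s^*$ after at most $16m^2L^2+m$ iterations, and runs in polynomial time.*

**Proof:** *Iterations.* Since $(1+\varepsilon)^{1/\varepsilon}\ge2$, a weight that has been increased $2L/\varepsilon$ times is at least $B$. So there are at most $2mL/\varepsilon=16m^2L^2$ weight increases. Line 3 is executed at most $m$ times.

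*Correctness.* Let $\Delta=Q(s^*)-Q(x)$. We show by induction that, when $k$ weight increases have been made,
$$s^*\in E_Z\qquad\text{and}\qquad \Delta\le\tfrac12+2k\varepsilon^2 .$$
As $k\le 2mL/\varepsilon$, this implies $\Delta\le1$. Initially $Q(s)=m+\sum_t(s_t/B)^2$, so the invariant holds by (1). Primes denote values after a step.

*Line 1.* Suppose $\delta>0$. Then $x'$ is a nonnegative point of $E_Z$. It agrees with $s^*$ before coordinate $j$, so $s^*_j\le x'_j$. Hence
$$\Delta'=Q(s^*)-Q(x')+\delta(s^*_j-x'_j)\le Q(s^*)-Q(x)=\Delta .$$
Whatever the value of $\delta$, after line 1 we have $x_t\le0$, and (3) yields
$$0\le w_ts^*_t\le w_t(s^*_t-x_t)\le\sqrt\Delta\le1. \tag{4}$$

*Line 2.* Writing $z=w_ts_t$, the increase of $w_t$ changes $Q(s)$ by
$$Q'(s)-Q(s)=2\varepsilon z(z-1)+\varepsilon^2z^2 .$$
At $s^*$ this is at most $\varepsilon^2$, by (4). At any $s\in E_Z$ it is at least $-2\varepsilon z$. Put $v=w_t(s_t-x_t)$, so that $v\ge z$. By (3),
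$$Q'(s)\ge Q(x)+v^2-2\varepsilon v\ge Q(x)-\varepsilon^2 .$$
The value at $s^*$ rises by at most $\varepsilon^2$ and the minimum falls by at most $\varepsilon^2$. Therefore $\Delta'\le\Delta+2\varepsilon^2$.

*Line 3.* Here $w_t\ge B$, so (4) and (1) give $s^*_t=0$. Thus $s^*$ remains in $E_Z$. The minimum of $Q$ cannot fall when its domain shrinks, so $\Delta'\le\Delta$.

This proves the invariant. When the loop stops, the only point of $E_Z$ is $s^*$.

*Size of the numbers.* We compute $b$ and $H$ afresh from $A$, $c$ and $Z$. Each weight is $(1+\varepsilon)^n/B$ for an integer $n\le2L/\varepsilon$. So $b$, $w$ and $G$ have polynomial size.

It remains to bound the prices. The index $j$ never decreases, so $p_i=2/B$ for $i>j$. For $i<j$, row $i$ of $H$ is zero, so $p_i$ does not occur in (2). Whenever $p_j$ changes, its new value is therefore the root of a linear equation $x_t=0$ whose coefficients depend only on $b$, $w$, $G$ and $B$. Sizes do not accumulate from one iteration to the next, and each iteration takes polynomial time. ■

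## 4 Optimal arc consistency

We can now prove Theorem 4.2 of [Cooper *et al.*, 2007]. Its original wording takes the existence of a maximum for granted. With infinite costs there may be none (Section 5), so we cover that case too.

**Theorem 4.1** *Let $P$ be a WCSP of bounded arity over $S_{\mathbb Q}(\infty)$. In polynomial time, one can either find a SAC transformation of $P$ that maximizes $c_\varnothing$, or establish that there is no maximum because $c_\varnothing$ takes arbitrarily large finite values.*

**Proof:** As in the original proof, we first move infinite amounts for as long as this turns some finite cost into $\top$. Each cost changes at most once, so this takes polynomial time. Nothing is lost: finite moves neither create nor remove a $\top$, and an additional $\top$ never forbids a move. If $c_\varnothing=\top$, we are done. Otherwise only finite moves remain to be chosen.

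Multiply the costs by a common denominator. Let $\bar c\in\mathbb N^{m-1}$ list the costs of the finite entries, and let $M$ be their sum. Let $y$ list the total amounts moved, one for each $(S,i,a)$ in Project and one for each $i$ in UnaryProject. The finite entries become $\bar c+\bar Ay$ and $c_\varnothing$ gains $g\cdot y$, where $\bar A$ and $g$ have coefficients in $\{0,1,-1\}$. Call $y$ *valid* if $\bar c+\bar Ay\ge0$. We seek a valid $y$ of maximum gain. The sign of $c_\varnothing$ needs no attention, since $y=0$ is valid.

Put $K=m!\,M+1$, and use Theorem 3.3 to find the least point $s^*$ of
$$E=\{(K-g\cdot y,\ \bar c+\bar Ay) : y\text{ rational}\}.$$
It corresponds to the largest valid gain not exceeding $K$.

If the valid gains are unbounded, a valid $y$ of gain at least $K$ can be scaled down to a valid one of gain exactly $K$. So $s^*_1=0$.

If they are bounded, apply Lemma 3.2 with $K$ replaced by an integer larger than all of them. The first coordinate of that least point is nonzero, so the lemma shows that a maximum gain exists and is at most $m!\,M<K$. Hence $s^*_1>0$, and $s^*$ achieves this maximum.

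The value of $s^*_1$ thus tells the two cases apart. In the second, Gaussian elimination recovers a vector $y$ from $s^*$. Dividing it by the common denominator gives the required transformation. ■

## 5 Properties

Two successive SAC transformations combine into one. The WCSP obtained from a maximizing transformation therefore admits no further improvement: it is optimal soft arc consistent. In the other outcome of Theorem 4.1, every assignment has infinite cost, and setting $c_\varnothing=\top$ gives an equivalent problem.

That outcome does occur. Take three variables with domain $\{0,1\}$ and zero unary costs. Using costs $0$ and $\top$, require each pair of variables to differ, and require exactly one of the three to equal 1. Every value has a permitted tuple in every constraint, so no infinite amount can be moved. For any rational $\lambda>0$, apply simultaneously:

1. Project$(S,i,0,3\lambda)$ and Project$(S,i,1,-3\lambda)$, for each pair $S$ and each $i\in S$;
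2. Project$(X,i,0,-4\lambda)$ and Project$(X,i,1,8\lambda)$, for each $i$;
3. UnaryProject$(i,2\lambda)$, for each $i$.

No entry changes, and $c_\varnothing$ increases by $6\lambda$.

Finally, Theorem 4.1 uses $O(m^2L^2)$ least squares computations, with $L=O(m\log m+\log(M+2))$. This is far more than interior point methods need. The algorithm is intended as a proof and not as a practical solver.

## 6 Related works

The linear program of Section 4 and the treatment of infinite costs are those of [Cooper *et al.*, 2007]. For binary problems the program goes back to Schlesinger (see [Werner, 2007]). The main known ways to complete the original proof are the following.

- *Interior point methods* [Karmarkar, 1984]. The deliberately elementary account of [Mehlhorn and Saxena, 2016] uses the dual program, an auxiliary problem to get started, a centrality invariant, and a final rounding based on strict complementarity. The recent algorithm of [Jiang *et al.*, 2026] also follows the central path, and is randomized and approximate.
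- *The ellipsoid method* [Khachiyan, 1979]. Its standard analysis needs a volume estimate, a treatment of polyhedra without interior, and control of finite precision (see [Schrijver, 1986]).
- *Projection and rescaling* [Chubanov, 2015; Végh and Zambelli, 2014; Dadush *et al.*, 2020]. These are the simplest earlier proofs that we know. They combine an inner procedure and its convergence proof, an argument that turns its output into a rescaling, and an outer loop. They solve feasibility problems, so optimization requires a further reduction, usually through strong duality. Végh and Zambelli also round their iterates to bound their size.

To be exact, all of these need bounds like Lemma 3.2, and we count linear algebra as given in every case. Beyond this common ground, Theorem 3.3 needs only its invariant and the remark on sizes. There is no inner procedure, because a single nonpositive coordinate already justifies a rescaling. There is no duality, because line 1 handles the objective with one inequality. There is no rounding, because $x$ is recomputed from parameters that stay small.

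Several ingredients are borrowed. Shrinking a bound on a coordinate until Cramer's rule forces it to zero is the scheme of Chubanov and of Végh and Zambelli; the latter also work with a changing diagonal norm. Sums of one quadratic term per inequality, reweighted one term at a time, come from the form of the ellipsoid method due to [Burrell and Todd, 1985] and developed in [Lamperski *et al.*, 2020; Todd, 2023]. Algorithm 1 is a close relative, since $\{s\in E_Z: Q(s)\le Q(x)+1\}$ is an ellipsoid containing $s^*$. Line 1 resembles the sliding objective described in [Bland *et al.*, 1981]. Multiplying the weights of violated constraints is familiar from [Clarkson, 1995], and setting first-order progress against second-order loss from the perceptron analysis [Novikoff, 1962]. We have not found the update rule of Algorithm 1, or its analysis through (4), in earlier work.

## 7 Conclusion

For rational or infinite costs and bounded arity, optimal soft arc consistency can be proved polynomial from Cramer's rule, Gaussian elimination and one invariant of a separable quadratic function. The step $\varepsilon$ was chosen to keep this argument short. Whether larger steps and the sparsity of a WCSP can make the same loop useful in practice is left open.
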